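# Adapting to the Pattern of Endogeneity in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric instrumental variables model with $d$ regressors, exogenous regressors can serve as their own instruments, which speeds up estimation. This paper asks whether the gain survives when it is not known which regressors are endogenous. We work under density and moment bounds, Sobolev smoothness, and link-type conditions. In mildly ill-posed designs, let $\varsigma_S$ be the degree of ill-posedness when the regressors in $S$ are instrumented. One estimator attains the optimal rate for every pattern $S$ in a family if and only if every pair satisfies $\varsigma_{S\cup S'}\le\max\{\varsigma_S,\varsigma_{S'}\}+d/2$, with strict inequality when $\varsigma_S\ne\varsigma_{S'}$. Beyond this threshold, the loss is a power of the sample size. With two regressors and severe ill-posedness, knowing that one is exogenous, but not which, leaves the logarithmic rate unchanged, although either case alone can have a polynomial rate. In mildly ill-posed designs we also find the exact cost of exploiting exogenous regressors while adapting to the magnitude of endogeneity. A split-sample estimator matches our lower bounds up to constants. It uses the smoothness, the degrees of ill-posedness, and the constants in our conditions, but not the first-stage distribution.

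**Keywords:** Endogeneity, Nonparametric instrumental variables, Moment selection, Adaptive estimation, Minimax rates.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

A researcher who estimates a structural function of several regressors must decide which of them to instrument. In a demand system, for example, some prices may respond to unobserved demand shocks while others do not. In a linear model with valid and relevant instruments, instrumenting too many regressors only raises the asymptotic variance. In the nonparametric instrumental variables (NPIV) model of Newey and Powell (2003), it can slow the rate of convergence, because each instrumented regressor can add to the ill-posedness.

Xie (2026) shows that one version of this decision can be left to the data. A single estimator nearly attains the optimal rate at every *magnitude* of endogeneity, from the nonparametric least squares (NP-OLS) rate to the NPIV rate. In that analysis all regressors are instrumented together. We ask whether one can also adapt to the *pattern* of endogeneity, meaning the set $S$ of regressors that need to be instrumented. A valid instrument is available throughout, so the issue is speed of estimation.

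Our first result is a sharp threshold. Suppose that pattern $S$ leads to a mildly ill-posed problem of degree $\varsigma_S$, and that the structural function has smoothness $s$. Under the regularity conditions of Section 2, the optimal mean squared error (MSE) for a known pattern has order $n^{-s/(s+\varsigma_S+d/2)}$. If the pattern may be either $S$ or $S'$, a further term of order

$$n^{-s/(s+\varsigma_{S\cup S'})}$$

appears. It has the ill-posedness of instrumenting both sets, but no dimension term, because choosing between two estimates is a one-dimensional problem. Adaptation is therefore free if the union adds less than $d/2$ degrees of ill-posedness, and polynomially costly if it adds more. We settle the boundary case as well. The families over which one can adapt in every mildly ill-posed design are exactly the nested ones.

Our second result concerns severe ill-posedness. If two candidate patterns together cover all regressors, knowing that one of them holds does not improve on the logarithmic NPIV rate. We give a design with two regressors in which the rate is polynomial if the first is known to be exogenous, polynomial if the second is, and logarithmic if it is only known that one of them is.

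Our third result shows that adapting to the magnitude of endogeneity can itself carry a cost. In mildly ill-posed designs, let $\varsigma_{[d]}$ be the degree of ill-posedness when all regressors are instrumented. An estimator that adapts to the magnitude has worst-case MSE at least of order $(\log n/n)^{s/(s+\varsigma_{[d]})}$ under every nonempty pattern, however easy that pattern would be on its own. We construct an estimator that pays no more than this.

All three results follow from a description of the attainable risk bounds when each subset of regressors has its own magnitude of endogeneity. The upper bounds do not require the conditional expectation operators to be known. Unlike Xie (2026), we treat smoothness and ill-posedness as known.

**Related literature.** Minimax rates for NPIV are due to Hall and Horowitz (2005) and Chen and Reiss (2011). Hall and Horowitz (2005), Chen and Christensen (2018, Section 3.3), and Shen et al. (2025) allow a known set of exogenous regressors. Adaptation to a bias of unknown size is studied by Xie (2026), the closest paper to ours, and for scalar parameters by Chen, Zhang, and Ye (2021) and Armstrong, Kline, and Sun (2025). In these three papers the bias is indexed by one number. We are not aware of earlier minimax results for NPIV with an unknown set of endogenous regressors.

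Selection among doubtful moment conditions has a long history in parametric models; see Andrews (1999) and DiTraglia (2016). Kang, Zhang, Cai, and Small (2016) study identification with invalid instruments by comparing pairs of candidate sets. Hartford, Veitch, Sridhar, and Leyton-Brown (2020) combine nonparametric estimators under a modal validity assumption. Leeb and Pötscher (2005) explain why consistent selection does not give uniform oracle performance. Our lower bounds apply to all estimators, whether or not they select a model.

Methodologically, we build on Cai and Low (2005). For linear functionals in white noise, they characterize adaptation through a between-class modulus of continuity and show that non-nested classes can have a polynomial cost. Our pairwise condition has the same form, and its logarithmic term comes from the argument of Brown and Low (1996). Our contribution is to compute this quantity for patterns of endogeneity and to attain it under integrated loss with unknown operators. The estimator combines penalized sieve minimum distance (Chen and Pouzo, 2012), split-sample aggregation (Nemirovski, 2000), and the intersection form of Lepski's method (Lepski, 1990; Goldenshluger and Nemirovski, 1997).

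**Outline.** Section 2 gives the model and two examples. Section 3 defines the classes of data generating processes. Section 4 states the lower bounds, and Section 5 presents the estimator and the three results above. Section 6 concludes, and the appendices give the proofs.

## 2 Set-up and Motivation

### 2.1 Setting

The data are $n\ge2$ i.i.d. copies of $(Y,X,Z)$, where $X=(X_1,\dots,X_d)\in[0,1]^d$, $Z\in[0,1]^{d_z}$, and

$$Y=h_0(X)+U,\qquad E[U\mid Z]=0. \tag{2.1}$$

Write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, let $X_{-S}$ collect the regressors outside $S$. We say that *pattern $S$ holds* if

$$E[U\mid Z,X_{-S}]=0. \tag{2.2}$$

The regressors in $S$ may then be endogenous, and the others are valid instruments. The corresponding operator is $T_Sf=E[f\mid Z,X_{-S}]$. Thus $T_\emptyset$ is the identity and $T_{[d]}$ is the usual NPIV operator.

**Notation.** We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, $\|\cdot\|_P$ for the $L^2$ norm under the law of $(X,Z)$, and $|\cdot|$ for the Euclidean norm. The symbols $\vee$ and $\wedge$ denote maximum and minimum, taken coordinatewise for vectors. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, do not depend on $n$, on the sieve dimension, or on the magnitudes of endogeneity.

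**Assumption 2.1** (Design and smoothness). *(i) $(X,Z)$ has a density $p$ that is bounded above and away from zero.*

*(ii) For a uniformly bounded orthonormal basis $\{\psi_j\}$ of $L^2[0,1]^d$ and some $s>d/2$,*

$$h_0\in\mathcal H:=\{f:\|f\|_s\le1\},\qquad \|f\|_s^2:=\sum_{j\ge1}j^{2s/d}\langle f,\psi_j\rangle^2 .$$

*(iii) $E[|U|^k\mid X,Z]\le k!/2$ for every integer $k\ge2$.*

By (i), the norms $\|\cdot\|$ and $\|\cdot\|_P$ are equivalent, so either can be used as the loss. By (ii), $\|f\|_\infty\le C\|f\|_s$. Part (iii) is a Bernstein condition with its scale set to one.

### 2.2 Ill-posedness under Each Pattern

Each pattern has its own measure of ill-posedness, a nonincreasing sequence $\nu_S(J)\in(0,1]$, $J\ge1$.

**Assumption 2.2** (Link-type conditions). *(i) For each $J$ there is a $J$-dimensional space $\mathcal V_J$ of functions of $x$ such that, for all $f\in\mathcal V_J$ and all $S$,*

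$$\|f\|_s\le CJ^{s/d}\|f\|,\qquad \|T_Sf\|\le C\nu_S(J)\|f\|.$$

*(ii) For each $S$ and $J$ there is a known finite vector $q_{S,J}$ of functions of $(Z,X_{-S})$, with $E[q_{S,J}q_{S,J}']\preceq CI$ and $|q_{S,J}|^2\le CJ^\kappa$, such that for all $f$,*

$$\|f\|\le C\Big(\nu_S(J)^{-1}\big|E[q_{S,J}f(X)]\big|+J^{-s/d}\|f\|_s\Big). \tag{2.3}$$

*Here $\kappa\ge1$ and $s>(\kappa+1/2)d$.*

Part (i) is used only for lower bounds and part (ii) only for upper bounds. For $S=[d]$, part (i) follows from the upper link condition of Chen and Reiss (2011), with $\mathcal V_J$ spanned by $\psi_{J+1},\dots,\psi_{2J}$. Inequality (2.3) follows from the lower link condition together with the usual sieve approximation and stability conditions (Xie, 2026, Assumption 4.4). We avoid a two-sided link condition with decaying weights because $T_S$ does not smooth functions of $X_{-S}$ at all.

We call the design *mildly ill-posed* if $\nu_S(J)=J^{-\varsigma_S/d}$, where $\varsigma_\emptyset=0$ and $0<\varsigma_S\le\varsigma_{S'}$ for $\emptyset\ne S\subseteq S'$. In that case we write

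$$r_{n,S}:=n^{-2s/(2s+2\varsigma_S+d)}. \tag{2.4}$$

Thus $r_{n,\emptyset}$ is the NP-OLS rate and $r_{n,[d]}$ is the NPIV rate.

In the next two examples, $\{\psi_j\}$ is the trigonometric basis, $s>3d/2$, and $Z$ is uniform on $[0,1]^d$. The shocks $\varepsilon_k$ are i.i.d. and independent of $Z$. Their density on $[0,1]$ is bounded above and away from zero, and its Fourier coefficients have modulus of order $(1+|j|)^{-\varsigma}$. Appendix B shows that such densities exist for every $\varsigma>1/2$ and verifies the assumptions.

**Example 2.1** (One instrument per regressor). Let $X_k=Z_k+\varepsilon_k \bmod 1$. The design is mildly ill-posed with $\varsigma_S=|S|\varsigma$. ■

**Example 2.2** (A common shock). Let $d=2$ and $X_k=Z_k+\varepsilon_k+W \bmod 1$, where $W$ is an independent, centered, nondegenerate normal variable. Then $\nu_{\{1\}}(J)=\nu_{\{2\}}(J)=J^{-\varsigma}$, while $\log(1/\nu_{\{1,2\}}(J))\asymp J$. An exogenous regressor can be used to difference out the smooth shock $W$. The instrument $Z$ alone cannot. ■

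### 2.3 Two Patterns That Look Alike

To see why an unknown pattern is costly, take Example 2.1 with $d=2$ and a small, rapidly oscillating function $f(x_1,x_2)$. Consider two data generating processes:

$$h_0=f,\quad E[U\mid X,Z]=T_{\{1\}}f-f;\qquad\qquad h_0=0,\quad E[U\mid X,Z]=T_{\{1\}}f-T_{\{1,2\}}f .$$

In the first, $X_2$ is exogenous. In the second, $X_1$ is exogenous, because $X_1$ and $X_2$ are independent given $Z$. The structural functions differ by $f$, but the observable regressions $E[Y\mid X,Z]$ differ only by $T_{\{1,2\}}f$. Each process has one endogenous regressor, yet telling them apart involves the ill-posedness of two.

## 3 Framework and Overview of Results

### 3.1 Endogeneity Profiles

To treat patterns and magnitudes together, we let (2.2) hold approximately. A *profile* is a vector $\rho=(\rho_S)_{S\subseteq[d]}$ with entries in $[0,1]$, such that $\rho_{[d]}=0$ and $\rho_S\ge\rho_{S'}$ whenever $S\subseteq S'$. Profiles may vary with $n$.

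Fix the design $p$. Let $\mathcal F(\rho)$ be the class of data generating processes that satisfy (2.1), Assumption 2.1, and

$$\big\|E[U\mid Z,X_{-S}]\big\|_P^2\le\rho_S\qquad\text{for all }S\subseteq[d]. \tag{3.1}$$

An entry equal to one imposes no restriction. The *risk* of an estimator on a class is the supremum of $E\|\widehat h-h_0\|^2$ over that class. Two kinds of profile are of particular interest.

* The *pattern profile* $\rho^S$ has $\rho^S_B=0$ for $B\supseteq S$ and $\rho^S_B=1$ otherwise. The class $\mathcal F_S:=\mathcal F(\rho^S)$ imposes (2.2). Note that $\rho^S\vee\rho^{S'}=\rho^{S\cup S'}$.
* The *magnitude profile* $\rho^{(\delta)}$ has all entries equal to $\delta\in[0,1]$, except the entry at $[d]$. It imposes $\|E[U\mid X,Z]\|_P^2\le\delta$.

### 3.2 Overview of Results

For $\ell=0,1,\dots$, let

$$J_\ell=2^\ell,\qquad u_\ell=J_\ell^{-2s/d},\qquad \alpha_{S,\ell}=\nu_S(J_\ell)^2u_\ell .$$

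Here $u_\ell$ is a target MSE, and $\alpha_{S,\ell}$ is the squared signal that a hard-to-detect error of this size leaves in the moment condition (2.2). For a profile $\rho$ and a positive vector $a=(a_S)$, define

$$r_n(\rho)=\min\{u_\ell:\ \alpha_{S,\ell}\ge\rho_S\vee (J_\ell/n)\text{ for some }S\},$$

$$\omega(a)=\min\{u_\ell:\ \alpha_{S,\ell}\ge a_S\text{ for some }S\},$$

with $\min\emptyset=1$. In a mildly ill-posed design, $\alpha_{S,\ell}=u_\ell^{1+\varsigma_S/s}$, so

$$r_n(\rho)\asymp\min_S\Big\{r_{n,S}\vee\rho_S^{s/(s+\varsigma_S)}\Big\},\qquad \omega(a)\asymp1\wedge\min_S a_S^{s/(s+\varsigma_S)}. \tag{3.2}$$

We show that $r_n(\rho)$ is the minimax rate on $\mathcal F(\rho)$. In the mildly ill-posed case, (3.2) gives $r_n(\rho^S)\asymp r_{n,S}$ and

$$r_n(\rho^{(\delta)})\asymp r_{n,\emptyset}\vee(\delta\wedge r_{n,[d]}). \tag{3.3}$$

The latter has the three regimes found by Xie (2026).

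Now assign a target risk $R(\rho)>0$ to each profile in an arbitrary set $\mathcal P$. Theorems 4.1 and 5.1 show that, under Assumptions 2.1 and 2.2, one estimator meets all targets up to a constant if and only if, for all $\rho,\rho'\in\mathcal P$,

$$R(\rho)\gtrsim r_n(\rho), \tag{3.4}$$

$$R(\rho)\vee R(\rho')\gtrsim\omega\Big(\rho\vee\rho'\vee\frac{1+|\log(R(\rho)/R(\rho'))|}{n}\Big). \tag{3.5}$$

Condition (3.5) requires some moment condition that both profiles regard as nearly valid to be strong enough to decide between them. Its noise level is $1/n$, apart from the logarithm, whereas the noise level in $r_n$ is $J_\ell/n$. This gap produces the threshold $d/2$.

## 4 Minimax Lower Bounds

We first extend the construction of Section 2.3 to general designs. This step needs neither a link condition nor conditional independence.

**Proposition 4.1.** *Let Assumption 2.1 hold. Suppose that an estimator has risk at most $R>0$ on $\mathcal F(\rho)$ and at most $R'>0$ on $\mathcal F(\rho')$. Put $t=1+|\log(R/R')|$. Then*

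$$R\vee R'\ge c\,\sup\Big\{\|f\|^2:\ f\in\mathcal H,\ \|T_Sf\|^2\le\rho_S\vee\rho_S'\vee(t/n)\text{ for all }S\Big\}.$$

The proof splits $f$ into three parts. One can be absorbed as endogeneity under $\rho$, one can be absorbed under $\rho'$, and one is too small to detect. Xie (2026, Appendix A.1) hides a perturbation in the error by inverting $I-T^*T$, where $T=T_{[d]}$. We use a density-weighted Hoeffding (1948) decomposition, which handles all $2^d$ restrictions at once.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2(i) hold. For any estimator, and $R$, $R'$, $t$ as in Proposition 4.1,*

$$R\ge c\,r_n(\rho),\qquad R\vee R'\ge c\,\omega\big(\rho\vee\rho'\vee(t/n)\big).$$

**Remark 4.1.** These bounds hold even if $p$ is known. They concern worst-case risk, and the least favorable processes vary with $n$. They do not rule out consistent selection of the pattern under a fixed data generating process. ■

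## 5 Adaptive Estimation

### 5.1 The Split-Sample Estimator

Fix a set of profiles $\mathcal P$ and targets $R(\cdot)$, and let $\ell(\rho)=\min\{\ell\ge0:u_\ell\le R(\rho)\}$. Let $\ell_0\ge1$ and $C_0$ be the constants of Lemma A.2. Form two disjoint subsamples of size $N=\lfloor n/2\rfloor$, and write $E_N$ for the average over a subsample.

*Step 1 (Candidates).* For each $(S,\ell)$ with $\ell\ge\ell_0$ and $2n\alpha_{S,\ell}\ge1$, compute on each subsample

$$\widehat h_{S,\ell}=\arg\min_f\ \big|E_N[q_{S,J_\ell}(Y-f(X))]\big|^2+\alpha_{S,\ell}\|f\|_s^2 . \tag{5.1}$$

Call the two results $\widehat h^{(1)}_{S,\ell}$ and $\widehat h^{(2)}_{S,\ell}$.

*Step 2 (Projection).* Let $\widehat\Pi_\ell$ be the $L^2$ projection onto the span of the first-subsample estimates at level $\ell$. Set $\check h_{S,\ell}=\widehat\Pi_\ell\widehat h^{(2)}_{S,\ell}$.

*Step 3 (Selection).* For $\rho\in\mathcal P$ and $\ell_0\le\ell\le k\le\ell(\rho)$, define

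$$\mathcal G_\ell(\rho)=\big\{S:\ \rho_S\le\alpha_{S,\ell}\ \text{ and }\ 2n\alpha_{S,\ell}\ge1+\ell(\rho)-\ell\big\},$$

$$\mathcal C(\rho,k)=\big\{f\in\mathcal H:\ \|f-\check h_{S,\ell}\|\le2C_0\sqrt{u_\ell}\ \text{ for all }\ell_0\le\ell\le k\text{ and }S\in\mathcal G_\ell(\rho)\big\}.$$

Choose a nonempty $\mathcal C(\rho,k)$ with $k$ as large as possible, and let $\widehat h$ be its element of smallest norm. Only finitely many systems of constraints occur, so ties can be broken in a fixed order. If no such set exists, put $\widehat h=0$.

Step 2 removes the dimension term. The span has dimension at most $2^d$, and it is close to $h_0$ as soon as one candidate is accurate. A set of instruments that is too weak to estimate $J_\ell$ coefficients may still be strong enough to estimate $2^d$ of them.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2(ii) hold. Suppose that (3.4) and (3.5) hold on $\mathcal P$ with $\ge$ in place of $\gtrsim$. Then, for every $\rho\in\mathcal P$, the risk of $\widehat h$ on $\mathcal F(\rho)$ is at most $CR(\rho)$. The constant $C$ does not depend on $n$, $\mathcal P$, or $R(\cdot)$.*

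Multiplying all targets by a constant leaves the right-hand side of (3.5) unchanged. Theorems 4.1 and 5.1 therefore give the equivalence stated in Section 3.2.

### 5.2 Adapting to the Pattern

We can now answer the question posed in the introduction.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold in a mildly ill-posed design, and let $\mathcal S$ be a nonempty family of subsets of $[d]$.*

*(i) The minimax risk on $\bigcup_{S\in\mathcal S}\mathcal F_S$ is of exact order*

$$\max_{S\in\mathcal S}\ n^{-2s/(2s+2\varsigma_S+d)}\ \vee\ \max_{S,S'\in\mathcal S}\ n^{-s/(s+\varsigma_{S\cup S'})}.$$

*(ii) There is a sequence of estimators with risk $O(r_{n,S})$ on $\mathcal F_S$ for every $S\in\mathcal S$ if and only if*

$$\varsigma_{S\cup S'}\le\max\{\varsigma_S,\varsigma_{S'}\}+\frac d2\qquad\text{for all }S,S'\in\mathcal S, \tag{5.2}$$

*with strict inequality whenever $\varsigma_S\ne\varsigma_{S'}$.*

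**Corollary 5.1.** *In Example 2.1 with $d\ge2$, the following hold.*

*(i) If at most $k$ regressors are endogenous and their identity is unknown, the minimax risk is of exact order*

$$n^{-2s/(2s+2k\varsigma+d)}\vee n^{-s/(s+\min\{2k,d\}\varsigma)}.$$

*(ii) Adaptation over all $2^d$ patterns is possible if and only if $\varsigma\le1$ when $d$ is even, and $\varsigma<d/(d-1)$ when $d$ is odd.*

*(iii) If $\varsigma>d/2$, adaptation over $\mathcal S$ is possible if and only if $\mathcal S$ is totally ordered by inclusion.*

A totally ordered family satisfies (5.2) strictly in every mildly ill-posed design. A researcher who ranks the regressors in advance, from most to least suspect, can therefore let the data decide how far down the list to instrument. Part (iii) shows that no other kind of family has this guarantee.

For a numerical illustration, take $d=2$, $s=4$, and $\varsigma=3$ in Example 2.1.

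| What is known | Minimax MSE |
|---|---|
| The regressors are jointly exogenous | $n^{-4/5}$ |
| A specified regressor is exogenous | $n^{-1/2}$ |
| An unspecified regressor is exogenous | $n^{-2/5}$ |
| Only $E[U\mid Z]=0$ | $n^{-4/11}$ |

Under severe ill-posedness, the last two rates coincide.

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold with $\log(1/\nu_{[d]}(J))\asymp J^{\beta/d}$ for some $\beta>0$. If $S\cup S'=[d]$, the minimax risks on $\mathcal F_S\cup\mathcal F_{S'}$ and on $\mathcal F_{[d]}$ are both of exact order $(\log n)^{-2s/\beta}$.*

*In Example 2.2, the minimax risk is of order $n^{-s/(s+2\varsigma+1)}$ on each of $\mathcal F_{\{1\}}$ and $\mathcal F_{\{2\}}$, and of order $(\log n)^{-s}$ on their union.*

### 5.3 Adapting to the Pattern and the Magnitude

Call a sequence of estimators *magnitude-adaptive* if its risk on $\mathcal F(\rho^{(\delta)})$ is at most a constant times (3.3), uniformly in $\delta\in[0,1]$. We now determine how well such an estimator can exploit exogenous regressors. Let

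$$w_n=(\log n/n)^{s/(s+\varsigma_{[d]})}.$$

**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold in a mildly ill-posed design.*

*(i) There is a sequence of estimators whose risk on $\mathcal F(\rho)$ is $\lesssim r_n(\rho)\vee(\rho_\emptyset\wedge w_n)$, uniformly over all profiles. It is magnitude-adaptive, and its risk on $\mathcal F_S$ is $\lesssim r_{n,S}\vee w_n$ for every $S$.*

*(ii) For every nonempty $S$, every magnitude-adaptive sequence has risk $\gtrsim r_{n,S}\vee w_n$ on $\mathcal F_S$ for all large $n$. This remains true if the sequence is magnitude-adaptive only up to a power of $\log n$.*

*(iii) The rate $r_n(\rho)$ can be attained uniformly over all profiles if and only if*

$$\varsigma_{[d]}<\min_k\varsigma_{\{k\}}+d/2 .$$

The condition in (iii) always holds with one regressor. In Example 2.1 with $d\ge2$, it reads $\varsigma<d/(2d-2)$. When it fails, adaptation to the magnitude is still possible, and so is adaptation along any nested family of patterns. However, for some pattern $S$, no magnitude-adaptive estimator attains $r_{n,S}$, even if $S$ is specified in advance.

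**Remark 5.1.** Xie (2026) measures the magnitude by $\|E[U\mid X]\|_P^2$, which is at most $\|E[U\mid X,Z]\|_P^2$. Bounding the former by $\delta$ gives a larger class, so part (ii) also holds for that measure. Xie additionally restricts $E[Y\mid X]$ to a Sobolev ball. Appendix B shows that our least favorable processes satisfy this restriction in both examples. ■

## 6 Conclusion

Under our conditions, uncertainty about which regressors are endogenous can cost far more than uncertainty about how endogenous they are. Two patterns can be separated only through the moment conditions that they share. In mildly ill-posed designs, those conditions may be up to $d/2$ degrees more ill-posed than the harder pattern at no cost in rate, apart from a possible logarithm at the boundary. Beyond that point the cost is polynomial, and under severe ill-posedness the whole gain from exogenous regressors can be lost. We have not addressed unknown smoothness or the finite-sample choice of tuning constants.

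## Appendix A Proof of Main Results

Section A.1 proves the lower bounds. Sections A.2 and A.3 analyze the estimator. Section A.4 derives the explicit rates.

### A.1 Proofs of Proposition 4.1 and Theorem 4.1

Let $M_k$ integrate a function of $(x,z)$ over $x_k\in[0,1]$, and let $M_S=\prod_{k\in S}M_k$. Then $T_Sf=M_S(fp)/M_Sp$. For $B\subseteq[d]$, define

$$D_Bf=\frac1p\,M_B\prod_{k\notin B}(I-M_k)(fp).$$

**Lemma A.1.** *Under Assumption 2.1(i), $\sum_BD_Bf=f$, and $T_SD_Bf=0$ unless $S\subseteq B$. Moreover, $\|D_Bf\|\le C\|T_Bf\|$ and $\|D_Bf\|_\infty\le C\|f\|_\infty$.*

*Proof.* The $M_k$ are commuting orthogonal projections in Lebesgue $L^2$ and contractions in the supremum norm. Expanding $\prod_k\{M_k+(I-M_k)\}$ gives the first claim. If $k\in S\setminus B$, then $M_S(pD_Bf)$ contains the factor $M_k(I-M_k)=0$, which gives the second. The bounds on $p$ give the supremum bound and

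$$\|D_Bf\|\le C\|M_B(fp)\|=C\|(M_Bp)T_Bf\|\le C\|T_Bf\|.\qquad■$$

**Step 1. Gaussian submodels.** Let $h\in\mathcal H$, and let $\eta$ be a function of $(x,z)$ with $|\eta|\le1/2$. Let $F(h,\eta)$ be the process with $h_0=h$ and $U=\eta(X,Z)+G/2$, where $G$ is an independent standard normal variable. Minkowski's inequality gives $E[|U|^k\mid X,Z]\le E|G|^k\le k!/2$ for $k\ge2$. Hence $F(h,\eta)\in\mathcal F(\rho)$ whenever $\|T_S\eta\|_P^2\le\rho_S$ for all $S$.

Suppose that $\|f\|_s\le C$, and that $\|T_Bf\|^2\le C\rho_B$ for every $B$ in a collection $\mathcal B$. Put $\eta=\pm a\sum_{B\in\mathcal B}D_Bf$. Lemma A.1 and the monotonicity of $\rho$ give

$$\|\eta\|_\infty\le Ca,\qquad \|T_S\eta\|_P\le Ca\sum_{B\in\mathcal B,\,B\supseteq S}\sqrt{\rho_B}\le Ca\sqrt{\rho_S}. \tag{A.1}$$

So $\eta$ is admissible under $\rho$ when the constant $a>0$ is small enough.

Suppose next that two submodels have regression functions $h+\eta$ that differ by $\mu$. The Kullback–Leibler divergence between their $n$-sample laws $P$ and $P'$ is $2n\|\mu\|_P^2$. If $|\mu|\le1/2$, then also

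$$\int(dP'/dP)^2\,dP=\big(Ee^{4\mu^2}\big)^n\le\exp(8n\|\mu\|_P^2). \tag{A.2}$$

**Step 2. Proof of Proposition 4.1.** By symmetry, assume $R\le R'$. Take a nonzero $f$ from the set in the proposition. Partition the subsets of $[d]$ into $\mathcal B$, $\mathcal B'$, and $\mathcal B''$, so that $\|T_Bf\|^2$ is at most $\rho_B$, $\rho'_B$, and $t/n$, respectively. Define

$$\eta=a\sum_{B\in\mathcal B}D_Bf,\qquad \eta'=a\sum_{B\in\mathcal B'}D_Bf,\qquad \mu=a\sum_{B\in\mathcal B''}D_Bf .$$

Then $af=\eta+\eta'+\mu$. For a small constant $a$, (A.1) gives $F(0,\eta)\in\mathcal F(\rho)$ and $F(af,-\eta')\in\mathcal F(\rho')$. Their regression functions differ by $\mu$. By Lemma A.1, we may also take $|\mu|\le1/2$ and $8n\|\mu\|_P^2\le t$.

Let $P$ and $P'$ be the two sample laws. Put $\Delta=a\|f\|$, $\mathcal E=\{\|\widehat h\|\ge\Delta/2\}$, and $x=R'/\Delta^2$. Markov's inequality gives $P(\mathcal E)\le4R/\Delta^2$ and $P'(\mathcal E^c)\le4x$. By Cauchy–Schwarz, (A.2), and $e^t=eR'/R$,

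$$P'(\mathcal E)\le\{e^tP(\mathcal E)\}^{1/2}\le(4ex)^{1/2}.$$

Thus $1\le4x+(4ex)^{1/2}$, which forces $x\ge1/25$. Hence $R'\ge a^2\|f\|^2/25$. ■

**Step 3. The pairwise bound in Theorem 4.1.** Write $\omega(\rho\vee\rho'\vee(t/n))=u_{\ell-1}$ with $\ell\ge1$. By the definition of $\omega$, $\alpha_{S,\ell}<\rho_S\vee\rho'_S\vee(t/n)$ for all $S$. Take $f\in\mathcal V_{J_\ell}$ with $\|f\|^2=cu_\ell$. For small $c$, Assumption 2.2(i) gives $f\in\mathcal H$ and $\|T_Sf\|^2\le\alpha_{S,\ell}$ for all $S$. The bound follows from Proposition 4.1, since $u_\ell\asymp u_{\ell-1}$.

**Step 4. The single-profile bound in Theorem 4.1.** Write $r_n(\rho)=u_{\ell-1}$ and $J=J_\ell$. Then $\alpha_{B,\ell}<\rho_B\vee(J/n)$ for all $B$. Let $\mathcal B=\{B:\alpha_{B,\ell}<\rho_B\}$, and let $v_1,\dots,v_J$ be an orthonormal basis of $\mathcal V_J$. For $\theta\in\{-1,1\}^J$, put

$$h_\theta=a\sqrt{u_\ell/J}\sum_{j=1}^J\theta_jv_j,\qquad \eta_\theta=-\sum_{B\in\mathcal B}D_Bh_\theta .$$

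Then $\|h_\theta\|_s\le Ca$ and $\|T_Bh_\theta\|^2\le Ca^2\alpha_{B,\ell}$. By (A.1), $F(h_\theta,\eta_\theta)\in\mathcal F(\rho)$ for small $a$.

The regression function is $\sum_{B\notin\mathcal B}D_Bh_\theta$. Changing one sign changes it by a function of squared norm at most

$$Ca^2\sum_{B\notin\mathcal B}\alpha_{B,\ell}/J\le Ca^2/n .$$

For small $a$, neighboring sample laws therefore have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\theta$ makes at least $J/4$ sign errors in expectation for some $\theta$.

Apply this to the signs of $\langle\widehat h,v_j\rangle$. Each error contributes at least $a^2u_\ell/J$ to $\|\widehat h-h_\theta\|^2$. Hence $R\ge a^2u_\ell/4$. ■

### A.2 Concentration of the Projected Estimator

We use the following consequence of Pinelis (1994, Theorem 3.3). Let $\xi$ take values in a separable Hilbert space, with $E\|\xi\|^k\le\frac{k!}2\sigma^2M^{k-2}$ for all integers $k\ge2$. Then, with probability at least $1-2e^{-x}$,

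$$\|E_N\xi-E\xi\|\le2\sigma\sqrt{2x/N}+2Mx/N. \tag{A.3}$$

The factors of two account for centering. Put $b=2^{2s/d}$, so that $u_\ell=b^{-\ell}$. Assumption 2.2(ii) implies $b>8$.

**Lemma A.2.** *Under Assumptions 2.1 and 2.2(ii), there are constants $\ell_0\ge1$ and $C_0$ with the following property. Let $\ell\ge\ell_0$, $t\ge1$, and $\rho_S\le\alpha_{S,\ell}$. Let $\Pi$ be a nonrandom orthogonal projection in $L^2[0,1]^d$, possibly the identity, such that*

$$t\,(J_\ell\wedge\operatorname{rank}\Pi)\le2^{d+1}n\alpha_{S,\ell}.$$

*Then, uniformly over $\mathcal F(\rho)$, the estimator (5.1) satisfies*

$$P\big(\|\Pi(\widehat h_{S,\ell}-h_0)\|>C_0\sqrt{u_\ell}\big)\le6b^{-2t}.$$

*Proof.* We drop the indices $S$ and $\ell$. We may assume $m:=J\wedge\operatorname{rank}\Pi\ge1$. Let $\zeta=J^{\kappa/2}$, $Qf=E[qf(X)]$, and $\widehat Qf=E_N[qf(X)]$.

**Step 1. An adapted norm.** Let $\mathbb H$ be the space $\{f:\|f\|_s<\infty\}$ with the Hilbert norm

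$$\|f\|_*^2=\alpha^{-1}|Qf|^2+\|f\|_s^2 .$$

By (2.3), $\|f\|^2\le Cu\|f\|_*^2$. Hence

$$\sum_j(u^{-1}+j^{2s/d})\langle f,\psi_j\rangle^2\le C\|f\|_*^2,\qquad\text{where}\qquad\sum_j(u^{-1}+j^{2s/d})^{-1}\le CJu .$$

Let $\iota:\mathbb H\to L^2$ be the inclusion. It follows that

$$\|\iota\|_{\rm op}^2\le Cu,\qquad\|\iota\|_{\rm HS}^2\le CJu,\qquad\|f\|_\infty^2\le CJu\|f\|_*^2, \tag{A.4}$$

where the last bound uses Cauchy–Schwarz and the boundedness of the basis.

Let $Q^*$ be the adjoint of $Q$ on $\mathbb H$, and put $\Gamma=\alpha^{-1}\iota Q^*$. Since $\|Q^*\|_{\rm op}^2\le\alpha$,

$$\|\Pi\Gamma\|_{\rm op}^2\le Cu/\alpha,\qquad\|\Pi\Gamma\|_{\rm HS}^2\le Cmu/\alpha. \tag{A.5}$$

**Step 2. Three concentration bounds.** We apply (A.3) three times with $x=2t\log b$. By hypothesis, $x/N\le C\alpha/m$. Also $\alpha\le u\le1$. The three resulting bounds hold together with probability at least $1-6b^{-2t}$.

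First, by (A.4), the rank-one operator $f\mapsto qf(X)$ on $\mathbb H$ has Hilbert–Schmidt norm at most $C\zeta\sqrt{Ju}$. Therefore

$$\tau:=\alpha^{-1/2}\|\widehat Q-Q\|_{\rm op}\le C\zeta\sqrt{Ju}.$$

Since $s>(\kappa+1/2)d$, we have $\zeta^2\sqrt{Ju}\le1$ and $\zeta\sqrt{Ju}\to0$ as $J\to\infty$. So $\tau\zeta\le C$, and we can fix $\ell_0$ such that $\tau\le1/4$ for $\ell\ge\ell_0$.

Second, let $\bar\xi=E_N[qU]-E[qU]$. Taking $\sigma=M=C\zeta$ gives $|\bar\xi|\le C\zeta\sqrt\alpha$.

Third, consider $\Pi\Gamma qU$. By (A.5) and $E[qq']\preceq CI$, it satisfies the moment condition with $\sigma^2=Cmu/\alpha$ and $M=C\zeta\sqrt{u/\alpha}$. Thus

$$\|\Pi\Gamma\bar\xi\|\le C\sqrt u+C\zeta\sqrt{u\alpha}\le C\sqrt u. \tag{A.6}$$

**Step 3. Linearization.** Define $\Lambda f=(\alpha^{-1/2}Qf,f)$ and $\widehat\Lambda f=(\alpha^{-1/2}\widehat Qf,f)$, where the second coordinate carries the norm $\|\cdot\|_s$. Then $\Lambda$ is an isometry on $\mathbb H$, and $\|\widehat\Lambda-\Lambda\|_{\rm op}=\tau$. The normal equations of (5.1) give

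$$\widehat h_{S,\ell}-h_0=(\widehat\Lambda^*\widehat\Lambda)^{-1}\widehat\Lambda^*(y_0+y_1),\qquad y_0=(\alpha^{-1/2}E[qU],-h_0),\quad y_1=(\alpha^{-1/2}\bar\xi,0).$$

The inverse exists because $\|\widehat\Lambda^*\widehat\Lambda-I\|_{\rm op}\le2\tau+\tau^2\le9/16$. The same bound yields

$$\|(\widehat\Lambda^*\widehat\Lambda)^{-1}\widehat\Lambda^*-\Lambda^*\|_{\rm op}\le C\tau .$$

Since $q$ is a function of $(Z,X_{-S})$, (3.1) gives $|E[qU]|^2\le C\rho_S\le C\alpha$. Hence $y_0$ has norm at most $C$, while $y_1$ has norm at most $C\zeta$. It follows that

$$\|\widehat h_{S,\ell}-h_0-\Lambda^*y_1\|_*\le C+C\tau\zeta\le C.$$

Finally, $\iota\Lambda^*y_1=\Gamma\bar\xi$. So (A.4) gives $\|\widehat h_{S,\ell}-h_0-\Gamma\bar\xi\|\le C\sqrt u$. Combining this with (A.6) proves the lemma. ■

### A.3 Proof of Theorem 5.1

Fix $\rho\in\mathcal P$ and a process in $\mathcal F(\rho)$, and write $\ell^*=\ell(\rho)$. Since $\widehat h$ and $h_0$ lie in $\mathcal H$, the loss is at most $4$. If $\ell^*<\ell_0$, then $R(\rho)\ge u_{\ell_0}$ and the claim follows. So assume $\ell^*\ge\ell_0$. In particular, $R(\rho)<1$.

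**Step 1. The true profile is retained.** By (3.4), some $S^*$ satisfies $\alpha_{S^*,\ell^*}\ge\rho_{S^*}\vee(J_{\ell^*}/n)$. Fix $\ell\in[\ell_0,\ell^*]$ and put $t=1+\ell^*-\ell$. Then $\rho_{S^*}\le\alpha_{S^*,\ell}$ and $n\alpha_{S^*,\ell}\ge2^{\ell^*-\ell}J_\ell\ge tJ_\ell$. Lemma A.2 with $\Pi=I$ shows that, outside an event of probability at most $6b^{-2t}$,

$$\|h_0-\widehat\Pi_\ell h_0\|\le\|h_0-\widehat h^{(1)}_{S^*,\ell}\|\le C_0\sqrt{u_\ell}.$$

Now let $S\in\mathcal G_\ell(\rho)$. Then $\rho_S\le\alpha_{S,\ell}$ and $t\le2n\alpha_{S,\ell}$. Conditionally on the first subsample, $\widehat\Pi_\ell$ is fixed and has rank at most $2^d$. Lemma A.2 therefore gives

$$\|\widehat\Pi_\ell(\widehat h^{(2)}_{S,\ell}-h_0)\|\le C_0\sqrt{u_\ell}$$

outside an event of probability at most $6b^{-2t}$. The two displays imply $\|\check h_{S,\ell}-h_0\|\le2C_0\sqrt{u_\ell}$. A union bound over $S$ and $\ell\le k$ yields

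$$P\big(h_0\notin\mathcal C(\rho,k)\big)\le Cb^{-2(\ell^*-k)},\qquad\ell_0\le k\le\ell^*. \tag{A.7}$$

**Step 2. Any two profiles share a set of instruments.** Let $\rho'\in\mathcal P$, $\ell'=\ell(\rho')$, and $\ell_0\le k\le m:=\ell^*\wedge\ell'$. We claim that $\mathcal G_k(\rho)\cap\mathcal G_k(\rho')\ne\emptyset$.

We have $u_{\ell^*}\le R(\rho)<bu_{\ell^*}$, and likewise for $\rho'$. Since $\log b>1$,

$$1+|\log(R(\rho)/R(\rho'))|\ge\max\{1,|\ell^*-\ell'|\}\ge(1+|\ell^*-\ell'|)/2 .$$

Also $R(\rho)\vee R(\rho')<u_{m-1}\le1$. Hence (3.5) provides an $S$ with

$$\alpha_{S,m}\ge\rho_S\vee\rho'_S,\qquad 2n\alpha_{S,m}\ge1+|\ell^*-\ell'| .$$

Because $\alpha_{S,k}\ge2^{m-k}\alpha_{S,m}$, we obtain $\alpha_{S,k}\ge\rho_S\vee\rho_S'$ and

$$2n\alpha_{S,k}\ge1+|\ell^*-\ell'|+m-k=1+(\ell^*\vee\ell')-k .$$

This proves the claim.

**Step 3. The risk bound.** Suppose that $h_0\in\mathcal C(\rho,k)$. Then the selected set is some $\mathcal C(\rho',k')$ with $k\le k'\le\ell(\rho')$. For the $S$ given by Step 2, both $\widehat h$ and $h_0$ lie within $2C_0\sqrt{u_k}$ of $\check h_{S,k}$. By (A.7),

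$$P\big(\|\widehat h-h_0\|^2>16C_0^2u_k\big)\le Cb^{-2(\ell^*-k)},\qquad\ell_0\le k\le\ell^*.$$

Summing over these levels, and using that the loss is at most $4$,

$$E\|\widehat h-h_0\|^2\le Cu_{\ell^*}+C\sum_{k=\ell_0}^{\ell^*}u_kb^{-2(\ell^*-k)}\le Cu_{\ell^*}\le CR(\rho).\qquad■$$

### A.4 Proofs of the Explicit Rates

*Proof of Theorem 5.2.* Recall that $\rho^S\vee\rho^{S'}=\rho^{S\cup S'}$. By (3.2) and the monotonicity of $\varsigma_B$ in $B$, for $1\le t\le n$,

$$\omega\big(\rho^S\vee\rho^{S'}\vee(t/n)\big)\asymp(t/n)^{s/(s+\varsigma_{S\cup S'})}.$$

For (i), apply Theorems 4.1 and 5.1 to a target that is constant over $\mathcal S$, so that $t=1$.

For (ii), take $R(\rho^S)$ proportional to $r_{n,S}$. Then (3.4) holds, and (3.5) becomes

$$n^{-s/(s+\max\{\varsigma_S,\varsigma_{S'}\}+d/2)}\gtrsim(t/n)^{s/(s+\varsigma_{S\cup S'})}.$$

Here $t=1$ if $\varsigma_S=\varsigma_{S'}$, and $t\asymp\log n$ otherwise. Comparing exponents gives (5.2), with strict inequality in the second case. ■

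*Proof of Corollary 5.1.* Part (i) follows from Theorem 5.2(i), since the largest union of two sets of size at most $k$ has $\min\{2k,d\}$ elements.

For the other parts, note that

$$|S\cup S'|-(|S|\vee|S'|)\le\min\{|S|\wedge|S'|,\ d-(|S|\vee|S'|)\}\le\lfloor d/2\rfloor .$$

For even $d$, the left side equals $d/2$ exactly for complementary sets of equal size, which gives $\varsigma\le1$. For odd $d$, it equals $(d-1)/2$ for complementary sets of sizes $(d\pm1)/2$, which gives $\varsigma<d/(d-1)$. Finally, the left side is zero for nested sets and at least one otherwise. This proves (iii). ■

*Proof of Theorem 5.3.* Since $\alpha_{B,\ell}<1$ for $\ell\ge1$, only $B=[d]$ matters in $r_n(\rho^{[d]})$ and in $\omega(\rho^{[d]}\vee(1/n))$. In both, the largest admissible level has $J_\ell^{\beta/d}\asymp\log n$. Both are therefore of order $(\log n)^{-2s/\beta}$.

Theorem 4.1 with $R=R'$ gives the lower bound on $\mathcal F_S\cup\mathcal F_{S'}$. Theorem 5.1 with $\mathcal P=\{\rho^{[d]}\}$ gives the upper bound on the larger class $\mathcal F_{[d]}$. In Example 2.2, $\beta=2$, and $\alpha_{\{k\},\ell}=u_\ell^{1+2\varsigma/s}$ gives $r_n(\rho^{\{k\}})\asymp n^{-s/(s+2\varsigma+1)}$. ■

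*Proof of Theorem 5.4.* (i) Let $R(\rho)=r_n(\rho)\vee(\rho_\emptyset\wedge w_n)$. Since $1/n\le R(\rho)\le1$, the numerator $t$ in (3.5) is at most $1+\log n$. Using only $S=\emptyset$ and $S=[d]$ in (3.2),

$$\omega(\rho\vee\rho'\vee(t/n))\lesssim\{\rho_\emptyset\vee\rho'_\emptyset\vee(t/n)\}\wedge w_n\lesssim R(\rho)\vee R(\rho').$$

The last step uses $t/n\lesssim r_{n,\emptyset}\lesssim r_n(\rho)$. Theorem 5.1 applies to a constant multiple of $R$. The two special cases follow from $w_n\lesssim r_{n,[d]}$ and $r_n(\rho^S)\asymp r_{n,S}$.

(ii) Theorem 4.1 gives the bound $r_{n,S}$, so it suffices to consider those $n$ with $w_n>r_{n,S}$. Put $\delta=w_n^{1+\varsigma_S/s}$. Since $\varsigma_S>0$, both $\delta$ and $r_{n,\emptyset}$ are smaller than $w_n$ by a power of $n$. Hence, for some $\gamma>0$ and all large $n$, the risk on $\mathcal F(\rho^{(\delta)})$ is at most $R=n^{-2\gamma}w_n$. This remains so with an extra power of $\log n$.

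Suppose that the risk on $\mathcal F_S$ is at most $R'=c'w_n$ for a fixed $c'>0$. For large $n$, we have $R\le R'$ and $t=1+\log(R'/R)\ge\gamma\log n$. The entry of $\rho^{(\delta)}\vee\rho^S$ at $B$ is $1$ if $B\not\supseteq S$, and is $\delta$ if $S\subseteq B\ne[d]$. By Theorem 4.1 and (3.2),

$$c'w_n\ge c\min\Big\{\delta^{s/(s+\varsigma_S)},\ (\gamma\log n/n)^{s/(s+\varsigma_{[d]})}\Big\}\ge c''w_n,$$

where $c''>0$ does not depend on $c'$. Taking $c'=c''/2$ gives a contradiction.

(iii) The stated inequality is equivalent to $w_n\lesssim\min_{S\ne\emptyset}r_{n,S}$. It is necessary by (ii). If it holds, then (3.2) gives

$$r_n(\rho)\gtrsim\rho_\emptyset\wedge\min_{S\ne\emptyset}r_{n,S}\gtrsim\rho_\emptyset\wedge w_n,$$

so the estimator in (i) attains $r_n(\rho)$. ■

## Appendix B Verification of the Examples

**The shock density.** Rudin (1959) gives signs $\epsilon_j=\pm1$ such that $|\sum_{j\le m}\epsilon_je^{ij\theta}|\le5\sqrt m$ for all $m$ and $\theta$. Summation by parts shows that $\sum_j\epsilon_jj^{-\varsigma}\cos(2\pi jx)$ converges uniformly when $\varsigma>1/2$. Adding a small multiple of this series to $1$ gives a density with the required properties.

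Let $\phi$ be any such density, extended periodically, and put $\phi_j=Ee^{2\pi ij\varepsilon_1}$. In both examples, $p$ is a product of shifts of $\phi$ or a mixture of such products. So Assumption 2.1(i) holds.

Order the real trigonometric basis by $|j|_\infty$, where $j\in\mathbb Z^d$. Write $f=\sum_jf_je_j$ with $e_j(x)=e^{2\pi ij\cdot x}$. Then $\|f\|_s^2\asymp\sum_j(1+|j|)^{2s}|f_j|^2$.

Put $L=\lceil J^{1/d}\rceil$. Let $\mathcal V_J$ be spanned by $J$ of the functions $\cos(2\pi j\cdot x)$ with $j\in(L,2L]^d$. The first inequality in Assumption 2.2(i) then holds.

Below, each $q_{S,J}$ is the real trigonometric basis of degree at most $L$, evaluated at a function $\widetilde X$ of $(Z,X_{-S})$ that is uniform on $[0,1]^d$. Thus $E[qq']=I$ and $\kappa=1$. In each case, $E[f(X)\overline{e_j(\widetilde X)}]=\lambda_jf_j$ for some multipliers $\lambda_j$. Since

$$\sum_{|j|_\infty>L}|f_j|^2\le CJ^{-2s/d}\|f\|_s^2,$$

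inequality (2.3) follows once $|\lambda_j|\gtrsim\nu_S(J)$ for $|j|_\infty\le L$.

**Example 2.1.** Take $\widetilde X=(Z_S,X_{-S})$. Then $T_Se_j=\lambda_je_j(\widetilde X)$ with $\lambda_j=\prod_{k\in S}\phi_{j_k}$. The modulus $|\lambda_j|$ is $\gtrsim L^{-|S|\varsigma}$ for $|j|_\infty\le L$, and $\lesssim L^{-|S|\varsigma}$ at the frequencies of $\mathcal V_J$. Assumption 2.2 follows with $\varsigma_S=|S|\varsigma$.

**Example 2.2.** Put $\gamma_k=Ee^{2\pi ikW}=\exp(-2\pi^2k^2\operatorname{Var}W)$. For $S=\emptyset$, take $\widetilde X=X$ and $\nu_\emptyset=1$.

For $S=\{1,2\}$, take $\widetilde X=Z$. Then $T_Se_j=\phi_{j_1}\phi_{j_2}\gamma_{j_1+j_2}e_j(Z)$. Both parts of Assumption 2.2 hold with $\nu_S(J)=L^{-2\varsigma}\gamma_{2L}$, and $\log(1/\nu_S(J))\asymp J$.

For $S=\{1\}$, take $\widetilde X=(Z_1+X_2-Z_2,\ X_2)\bmod1$. Then $X-\widetilde X=(\varepsilon_1-\varepsilon_2,0)\bmod 1$ is independent of $\widetilde X$. Hence $\lambda_j=|\phi_{j_1}|^2\gtrsim J^{-\varsigma}$ for $|j|_\infty\le L$, which gives (2.3). For part (i), put $v=x_2-z_2$ and compute

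$$M_1(e_jp)=\phi_{j_1}\,e_j(z_1,x_2)\,E\big[e^{2\pi ij_1W}\phi(v-W)\big].$$

In the coordinates $(z_1,x_2,v)$, these functions are orthogonal for distinct $j$. Their squared norms are

$$|\phi_{j_1}|^2\sum_k|\phi_k|^2\gamma_{j_1-k}^2\lesssim(1+|j_1|)^{-4\varsigma}.$$

Therefore $\|T_{\{1\}}f\|\le C\|M_1(fp)\|\lesssim J^{-\varsigma}\|f\|$ on $\mathcal V_J$. The case $S=\{2\}$ is symmetric.

**Smoothness of the conditional mean.** In both examples, $p$ is invariant under the shifts $(x,z)\mapsto(x+a,z+a)\bmod1$. The map $f\mapsto E[D_Bf\mid X]$ is thus bounded on $L^2$ and commutes with translations, so it is a bounded Fourier multiplier. It follows that $\|E[D_Bf\mid X]\|_s\le C\|f\|_s$. For a small enough constant $a$ in Appendix A.1, every process constructed there has $E[Y\mid X]\in\mathcal H$, as stated in Remark 5.1. ■
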